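\documentclass[a4paper,10pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\AR}{\mathrm{AR}}

\title{On the identification of noise laws\\ from quantized observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine exactly which probability laws have scale and shift parameters that can be recovered from quantized values. We then show that dependence reveals much more: the integer parts of a stable autoregressive process with unbounded noise determine its coefficients and, unless these all vanish, the whole law of the noise. As an application, the maximum likelihood estimator is strongly consistent even when the likelihood is maximized over all noise laws.
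\end{abstract}

\section{Statement of the problem}

A digital instrument reports only the cell of a grid into which a signal falls. We ask how much of the law of the signal can be recovered from such reports. Throughout, $h(x)$ is the integer part of $x$, and $h$ acts coordinatewise on vectors and sequences.

\begin{question}\label{q1}
For which real random variables $\xi$ does $\Law(h(\sigma\xi+\mu))$ determine $\sigma>0$ and $\mu\in\R$?
\end{question}

R\'asonyi \cite[Theorem 2.6]{ras} gave a sufficient condition: the distribution function $F$ of $\xi$ is continuous and strictly increasing and, for each $\delta>1$, either $(1-F(\delta x))/(1-F(x))\to0$ as $x\to\infty$ or $F(\delta x)/F(x)\to0$ as $x\to-\infty$. Combining this with \cite{r10}, he proved that the maximum likelihood (ML) estimator is consistent for a rounded Gaussian AR(1) process with a non-negative coefficient and a compact parameter set \cite[Theorem 3.1]{ras}.

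In both results the noise law is known up to shift and scale. Some such knowledge is indispensable for independent observations, which reveal only the probabilities of the cells. For dependent observations this is less clear.

\begin{question}\label{q2}
Let $X$ be an autoregressive process whose noise law is completely unknown. Does $\Law(h(X))$ determine the coefficients and the noise law?
\end{question}

Related work includes \cite{kal}, which characterizes the convex partitions that identify a Gaussian mean, and \cite{zlb}, which studies approximate likelihood estimators for rounded parametric time series. The consistency theorem of \cite{dmov} for general hidden Markov models requires a compact parameter set and a bounded density for an iterate of the transition kernel. It gives convergence to an equivalence class of parameters, so it leaves Question \ref{q2} open. Unknown noise laws are identified from binary data in \cite{wyz}, with the help of designed inputs. The closest result in spirit is \cite{gll}, where dependence makes a signal and an unknown additive error nonparametrically identifiable. There the error is independent of the signal, whereas a quantization error is a function of it. We know of no earlier answer to Question \ref{q2}.

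In Section \ref{sec2} we answer Question \ref{q1} by a necessary and sufficient condition; this part is elementary. Section \ref{sec3} contains our main result, Theorem \ref{thmAR}: the answer to Question \ref{q2} is affirmative for every stable autoregression, of any order, that has unbounded noise and is not i.i.d. In Section \ref{sec4} we deduce the consistency of the ML estimator. No density is assumed, and the set of admissible noise laws is arbitrary.

\section{Identification of shift and scale}\label{sec2}

Let $S$ be the support of $\Law(\xi)$. The relevant condition involves $S$ only.

\begin{assumption}\label{dense}
For every $c>0$, the set $S+c\Z$ is dense in $\R$.
\end{assumption}

\begin{remark}{\rm
Assumption \ref{dense} forces $S$ to be unbounded. It holds whenever $S$ contains arbitrarily long intervals. This covers all the laws treated in \cite{ras} and also, for instance, the Cauchy and exponential laws. If $N$ is Poisson, the assumption holds for the discrete variable $\sqrt N$, since the gaps in its support tend to $0$. It fails for $N$ itself.}
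\end{remark}

Weak limits may put mass on the boundaries of cells, so Section \ref{sec4} will need a relation weaker than equality of quantized laws. Let $V,V'$ be two random variables or two random sequences. We say that $V'$ \emph{matches} $V$ if they can be realized on one probability space so that, coordinatewise,
\begin{equation}\label{match}
h(V)\le V'\le h(V)+1\quad\mbox{a.s.}
\end{equation}
Corresponding coordinates then differ by at most $1$. If $\Law(h(V))=\Law(h(V'))$, then $V'$ matches $V$: take them conditionally independent given a common value of $h(V)=h(V')$.

\begin{lemma}\label{ls}
Let $\sigma_1,\sigma_2>0$ and let $\sigma_2\xi+\mu_2$ match $\sigma_1\xi+\mu_1$. If $S$ is unbounded, then $\sigma_1=\sigma_2$. Under Assumption \ref{dense}, also $\mu_1=\mu_2$.
\end{lemma}
\begin{proof}
For $k\in\Z$, \eqref{match} gives $\{V'<k\}\subset\{V<k\}\subset\{V'\le k\}$. With $x_k:=(k-\mu_1)/\sigma_1$ and $x_k':=(k-\mu_2)/\sigma_2$ we obtain
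$$
P(\xi<x_k')\le P(\xi<x_k)\le P(\xi\le x_k').
$$
Hence the open interval $I_k$ between $x_k$ and $x_k'$ does not meet $S$.

If $\sigma_1\ne\sigma_2$, then $x_k'-x_k$ is a non-constant affine function of $k$. So either $I_k\supset(x_k,x_{k+2})$ for all large $k$, or $I_k\supset(x_{k-2},x_k)$ for all large $k$. The same alternative holds as $k\to-\infty$. Thus the $I_k$ cover the complement of a bounded set, and $S$ is bounded.

If $\sigma_1=\sigma_2$ and $\mu_1\ne\mu_2$, then $I_k=I_0+k/\sigma_1$ with $I_0\neq\emptyset$. So $S+\sigma_1^{-1}\Z$ misses $I_0$, and Assumption \ref{dense} fails.
\end{proof}

\begin{theorem}\label{thmLS}
In the family $\Law(h(\sigma\xi+\mu))$, $\sigma>0$, $\mu\in\R$, the parameter $\sigma$ is identifiable if and only if $S$ is unbounded. The pair $(\sigma,\mu)$ is identifiable if and only if Assumption \ref{dense} holds.
\end{theorem}
\begin{proof}
Lemma \ref{ls} gives sufficiency in both statements. If $S$ is bounded, then $h(\sigma\xi+1/2)=0$ for all small $\sigma$. If $S+c\Z$ misses a non-empty open interval $I$, then for each $k\in\Z$ the probability
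$$
P(h((\xi-x)/c)<k)=P(\xi<ck+x)
$$
is the same for all $x\in I$, so $\mu$ is not identifiable.
\end{proof}

\section{Identification of autoregressive processes}\label{sec3}

Fix $p\ge1$. For $a\in\R^p$ put $a(z):=1-\sum_{j=1}^pa_jz^j$. With $B$ the backward shift, $a(B)X_t=X_t-\sum_{j=1}^pa_jX_{t-j}$. Let
$$
\mathcal A:=\{a\in\R^p:\ a(z)\ne0\mbox{ for }|z|<1\}.
$$
This set is compact, since it corresponds to the real polynomials $\prod_{j=1}^p(1-\lambda_jz)$ with all $|\lambda_j|\le1$. We call $a$ \emph{stable} if $a(z)\neq0$ for $|z|\le1$. An $\AR(a,\nu)$ \emph{process} is a strictly stationary sequence $X=(X_t)_{t\in\Z}$ such that the variables $\varepsilon_t:=a(B)X_t$ are i.i.d.\ with law $\nu$. We call $\nu$ \emph{unbounded} if its support is unbounded.

For stable $a$ write $1/a(z)=\sum_{j\ge0}\psi_jz^j$, and set $\psi_j:=0$ for $j<0$. The $\psi_j$, like all solutions of the homogeneous recursion, decay geometrically. Iterating the recursion expresses $X_t$ as $\sum_{j<n}\psi_j\varepsilon_{t-j}$ plus a linear function of $(X_{t-n},\ldots,X_{t-n-p+1})$ whose coefficients tend to $0$. By stationarity,
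\begin{equation}\label{ma}
X_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}
\end{equation}
in probability, and hence a.s., the terms being independent. Conversely, \eqref{ma} defines an $\AR(a,\nu)$ process whenever $\int\ln^+|x|\,\nu(dx)<\infty$.

The following facts are known, see \cite{bl,levy}.

\begin{lemma}\label{basic}
Let $X$ be an $\AR(a,\nu)$ process with $a\in\mathcal A$ and $\nu$ non-degenerate. Then $a$ is stable. If $a\ne0$, then $\Law(X_0)$ has no atoms.
\end{lemma}
\begin{proof}
Suppose that $a(e^{i\varphi})=0$. Write $a(z)=(1-e^{-i\varphi}z)b(z)$ and $U_t:=b(B)X_t$. Then $\sum_{t=1}^ne^{it\varphi}\varepsilon_t=e^{in\varphi}U_n-U_0$, so the sums $\sum_{t=1}^n\cos(t\varphi)\varepsilon_t$ are tight. On the other hand, the characteristic function of $\nu$ satisfies $|\hat\nu|<1$ on some interval $(0,u_0]$, and $|\cos(t\varphi)|\ge1/2$ infinitely often. Hence $\prod_{t=1}^n|\hat\nu(u\cos(t\varphi))|\to0$ for all $u\in(0,u_0]$, which contradicts tightness.

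L\'evy's theorem \cite{levy} states that an a.s.\ convergent series of independent variables $\zeta_j$ has an atomless sum if $\prod_j\max_xP(\zeta_j=x)=0$. It applies to \eqref{ma}, because for $a\ne0$ infinitely many $\psi_j$ are non-zero.
\end{proof}

We identify the coefficients first. No regularity of the tails of $\nu$ is assumed; the proof derives the regularity it needs from the hypothesis $a'\ne a$.

\begin{lemma}\label{coef}
Let $X$ be an $\AR(a,\nu)$ process with $a$ stable and $\nu$ unbounded. Let $X'$ be an $\AR(a',\nu')$ process with $a'\in\mathcal A$ that matches $X$. Then $\nu'$ is non-degenerate and $a'=a$.
\end{lemma}
\begin{proof}
Realize the processes so that $|X_t-X_t'|\le1$, and put $\varepsilon'_t:=a'(B)X'_t$. Then $\varepsilon_t'-a'(B)X_t$ and $\varepsilon_t-a(B)X_t'$ are bounded by a constant. By \eqref{ma}, $a'(B)X_0=\varepsilon_0+V_0$, where $V_0$ is a function of $(\varepsilon_j)_{j<0}$. So $\varepsilon_0'$ is unbounded, and $a'$ is stable by Lemma \ref{basic}. It follows in the same way that $a(B)X_0'=\varepsilon_0'+V'$ with $V'$ independent of $\varepsilon_0'$.

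Suppose $a\ne a'$, and let $k$ be the first index with $\gamma:=a_k-a_k'\ne0$. Then $a'(z)/a(z)=1+\gamma z^k+O(z^{k+1})$, so
$$
a'(B)X_k=\varepsilon_k+\gamma\varepsilon_0+V_k,
$$
where $V_k$ is a function of $(\varepsilon_j)_{j<0}$. By restricting $V_0,V_k$ and $V'$ to a large interval we obtain a constant $C>0$ and events $E,E'$ of probability at least $1/2$ with the following properties. The event $E$ is independent of $(\varepsilon_0,\varepsilon_k)$, the event $E'$ is independent of $\varepsilon_0'$, and
$$
|\varepsilon_0'-\varepsilon_0|\le C\mbox{ on }E\cup E',\qquad
|\varepsilon_k'-\varepsilon_k-\gamma\varepsilon_0|\le C\mbox{ on }E.
$$

For $s=\pm1$ put $T_s(x):=P(s\varepsilon_0\ge x)$ and $T_s'(x):=P(s\varepsilon_0'\ge x)$. Using $E'$ we get $T_s'(x)\le2T_s(x-C)$. Let $r,s$ be signs with $rs\gamma>0$. On $E\cap\{r\varepsilon_0\ge x,\ s\varepsilon_k\ge y\}$ we have $r\varepsilon_0'\ge x-C$ and $s\varepsilon_k'\ge y+|\gamma|x-C$. Since $\varepsilon_0'$ and $\varepsilon_k'$ are independent,
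\begin{equation}\label{tails}
T_r(x)T_s(y)\le8\,T_r(x-2C)\,T_s(y+|\gamma|x-2C),\qquad x,y\in\R.
\end{equation}
This also holds with $r$ and $s$ interchanged.

As $\nu$ is unbounded, we can choose $r$ so that $T_r>0$ everywhere. Taking $x=4C/|\gamma|$ in \eqref{tails} gives a constant $C_1$ with $T_s(y)\le C_1T_s(y+2C)$ for all $y$. In particular, $T_s>0$ everywhere. Interchanging the signs, we find $C_2$ with $T_r(y)\le C_2T_r(y+2C)$ for all $y$. Insert this into \eqref{tails} and divide by $T_r(x)$:
$$
0<T_s(y)\le8C_2\,T_s(y+|\gamma|x-2C).
$$
The right-hand side tends to $0$ as $x\to\infty$, a contradiction.
\end{proof}

It is classical that adding a known signal, a \emph{dither}, before quantization reveals what happens inside the cells, see \cite{sch}. We have no such signal at our disposal. However, we will show that conditioning on observations in the remote past has the same effect.

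In the next two lemmas $a$ is stable and $a_p\ne0$. Define
$$
\ell(x):=\sum_{j=1}^pa_jx_{p+1-j}\quad(x\in\R^p),\qquad
\Pi:=\{(x,\ell(x)):x\in\R^p\}\subset\R^{p+1},
$$
and $w_j:=(\psi_{j+1},\ldots,\psi_{j+p+1})$. By \eqref{ma}, $w_j$ is the coefficient of $\varepsilon_{-j}$ in the vector $(X_1,\ldots,X_{p+1})$.

\begin{lemma}\label{group}
Let $\Delta\subset\R$ be an unbounded set containing $0$. For $n\ge0$ let $D_n$ be the set of finite sums $\sum_{j\ge n}\delta_jw_j$ with $\delta_j\in\Delta$. Then $\Pi$ is contained in the closure of $D_n+\Z^{p+1}$, for every $n$.
\end{lemma}
\begin{proof}
The set $H:=\bigcap_n\overline{D_n+\Z^{p+1}}$ is closed and contains $\Z^{p+1}$. It is closed under addition: an element of $D_n$ uses only indices below some $n'$, and adding an element of $D_{n'}$ to it gives an element of $D_n$. If $v\in H$, there are integers $k_i\ge1$ with $k_iv\to0$ modulo $\Z^{p+1}$. Then $(k_i-1)v\to-v$ modulo $\Z^{p+1}$, so $-v\in H$. Thus $H/\Z^{p+1}$ is a closed subgroup of the torus.

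A closed subgroup of the torus is the intersection of the kernels of the characters that are trivial on it. It therefore suffices to show that every $r\in\Z^{p+1}$ with $r\cdot H\subset\Z$ is orthogonal to $\Pi$. Suppose that such an $r$ is not, and put
$$
c_j:=r\cdot w_j,\qquad M_j:=\max(|c_j|,\ldots,|c_{j+p-1}|).
$$
We have $\psi_t=\sum_{i=1}^pa_i\psi_{t-i}$ for $t\ge1$. Hence, for $j\ge-p$, $w_j\in\Pi$ and $c_{j+p}=\sum_{i=1}^pa_ic_{j+p-i}$. The vectors $w_{-1},\ldots,w_{-p}$ form a basis of $\Pi$, because the first non-zero coordinate of $w_{-i}$ is the $i$th. So $M_{-p}>0$. As $a_p\ne0$, the recursion can be solved for $c_j$, which gives a constant $C\ge1$ with $M_j\le CM_{j+1}$ for $j\ge-p$. Thus all these $M_j$ are positive, while $M_j\to0$.

Given $n$, choose $\delta\in\Delta$ with $|\delta|M_n>1/2$, and let $j>n$ be the first index with $|\delta|M_j\le1/2$. Then $|\delta|M_j\ge1/(2C)$. So for some $i\ge n$ the vector $v_n:=\delta w_i\in D_n$ satisfies
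$$
1/(2C)\le|r\cdot v_n|\le1/2.
$$
Let $v$ be a limit point of $(v_n)$ modulo $\Z^{p+1}$. The sets $D_n$ decrease, so $v\in H$. But $r\cdot v\notin\Z$, a contradiction.
\end{proof}

\begin{lemma}\label{dither}
Let $X$ and $X'$ be $\AR(a,\nu)$ and $\AR(a,\nu')$ processes, with $\nu$ unbounded, $\nu'$ non-degenerate and $\Law(h(X))=\Law(h(X'))$. Put $\mathbf X:=(X_1,\ldots,X_{p+1})$ and $\mathbf X':=(X'_1,\ldots,X'_{p+1})$. Then
$$
\Law(h(\mathbf X+v))=\Law(h(\mathbf X'+v))\quad\mbox{for all }v\in\Pi.
$$
\end{lemma}
\begin{proof}
Let $Z_n:=(X_{-n},\ldots,X_{-n-p+1})$. Iterating the recursion gives
$$
\mathbf X=R_n+\Phi_nZ_n,\qquad R_n:=\sum_{j=-p-1}^{n-1}w_j\varepsilon_{-j},\qquad
\Phi_nZ_n=\sum_{j\ge n}w_j\varepsilon_{-j},
$$
where the matrices $\Phi_n$ depend on $a$ only and tend to $0$. The vector $R_n$ is independent of $Z_n$ and tends to $\mathbf X$ in probability. Likewise $\mathbf X'=R_n'+\Phi_nZ_n'$, with the same matrices.

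Fix $v\in\Pi$ and $e\in\mathrm{supp}\,\nu$, and apply Lemma \ref{group} to $\Delta:=\mathrm{supp}\,\nu-e$. For each $n\ge1$ we get $k_n\in\Z^{p+1}$, $N\ge n$ and $\delta_n,\ldots,\delta_N\in\Delta$ with
$$
\Big|\sum_{j=n}^N\delta_jw_j-v-k_n\Big|<1/n.
$$
Appending zeros, we may take $N$ so large that $P(|\sum_{j>N}w_j\varepsilon_{-j}|<1/n)>0$. Each $\varepsilon_{-j}$, $n\le j\le N$, lies in any given neighbourhood of $e+\delta_j$ with positive probability. By independence, the event
$$
|\Phi_nZ_n-v-k_n|<\eta_n:=3/n+|e|\sum_{j\ge n}|w_j|
$$
has positive probability. So does its intersection with $\{h(Z_n)=y_n\}$, for some $y_n\in\Z^p$. Consequently,
\begin{equation}\label{cube}
\sup_{z\in y_n+[0,1)^p}|\Phi_nz-v-k_n|\le\eta_n+\sqrt p\,\|\Phi_n\|\to0.
\end{equation}

The events $\{h(Z_n)=y_n\}$ and $\{h(Z_n')=y_n\}$ have the same positive probability. Conditioning on them does not change the laws of $R_n$ and $R_n'$, respectively. By \eqref{cube}, the corresponding conditional laws of $\mathbf X-k_n$ and $\mathbf X'-k_n$ converge weakly to $\Law(\mathbf X+v)$ and $\Law(\mathbf X'+v)$. For each $n$ these two conditional laws have the same image under $h$, because $k_n$ is an integer vector and $\Law(h(X))=\Law(h(X'))$. By Lemma \ref{basic}, $h$ is a.s.\ continuous under both limit laws, so the equality passes to the limit.
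\end{proof}

\begin{theorem}\label{thmAR}
Let $X$ be an $\AR(a,\nu)$ process with $a$ stable and $\nu$ unbounded. Let $X'$ be any $\AR(a',\nu')$ process with $a'\in\mathcal A$. Suppose that $\Law(h(X'))=\Law(h(X))$, or merely that $X'$ matches $X$. Then $a'=a$. If $a\ne0$, then also $\nu'=\nu$.
\end{theorem}
\begin{proof}
By Lemma \ref{coef}, $a'=a$ and $\nu'$ is non-degenerate. Let $a\ne0$. Decreasing $p$ if necessary, we may assume $a_p\ne0$. By Lemma \ref{basic} the $X_t'$ are atomless, so \eqref{match} gives $h(X')=h(X)$ a.s. We can thus apply Lemma \ref{dither} with $v=-(x,\ell(x))$, for any $x\in\R^p$.

The event $\{X_1<x_1,\ldots,X_p<x_p\}$ is determined by $h(\mathbf X+v)$. Hence $U:=(X_1,\ldots,X_p)$ and $(X_1',\ldots,X_p')$ have the same law $\rho$. Let $Q:=[-N,N)^p$, with $N$ a positive integer. The event $\{U-x\in Q,\ X_{p+1}<\ell(x)\}$ is also determined by $h(\mathbf X+v)$. Since $X_{p+1}=\ell(U)+\varepsilon_{p+1}$, its probability is
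$$
\int1_Q(u-x)\,F(-\ell(u-x))\,\rho(du),\qquad F(y):=\nu((-\infty,y)).
$$
The same formula holds for $X'$, with $G(y):=\nu'((-\infty,y))$ in place of $F$. So the function $f(u):=1_Q(u)\,(F-G)(-\ell(u))$ satisfies
$$
\int f(u-x)\,\rho(du)=0,\qquad x\in\R^p.
$$
Take Fourier transforms in $x$. As $\hat\rho$ has no zeros near the origin, $\hat f$ vanishes there. But $f$ is bounded and compactly supported, so $\hat f$ is real-analytic. Therefore $f=0$ a.e. Since $N$ is arbitrary and $\ell\ne0$, we get $F=G$ a.e., that is, $\nu=\nu'$.
\end{proof}

\begin{remark}\label{sharp}{\rm
Neither $a\neq0$ nor the unboundedness of $\nu$ can be dropped. If $a=0$, only the numbers $\nu([k,k+1))$ are determined. For any stable $a$, all laws $\nu$ concentrated close enough to $a(1)/2$ give $h(X)\equiv0$. Note also the contrast with Theorem \ref{thmLS}: for a Poisson variable not even the shift is identifiable, yet the whole law is identified once it drives a stable autoregression with $a\ne0$.}
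\end{remark}

\section{Maximum likelihood estimation}\label{sec4}

Let $\mathcal P$ be the set of all probability laws on $\R$, with a metric for weak convergence. The parameter set $\Theta$ is an \emph{arbitrary} subset of $\mathcal A\times\mathcal P$, possibly all of it. For $\theta=(a,\nu)\in\Theta$ let
$$
X_t^{(\theta)}=\sum_{j=1}^pa_jX_{t-j}^{(\theta)}+\varepsilon_t^{(\theta)},\qquad t\ge1,
$$
where the $\varepsilon_t^{(\theta)}$ are i.i.d.\ with law $\nu$. The initial vector $(X^{(\theta)}_{1-p},\ldots,X^{(\theta)}_0)$ may be specified in any way: it may be zero, or random with a law depending on $\theta$. We observe $Y_t:=h(X_t^{(\theta_*)})$, $t\ge1$, and impose conditions on the true parameter only.

\begin{assumption}\label{true}
We have $\theta_*=(a_*,\nu_*)\in\Theta$, where $a_*$ is stable, $\nu_*$ is unbounded and $\int\ln^+|x|\,\nu_*(dx)<\infty$.
\end{assumption}

For $y\in\Z^n$ define
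$$
P_n(\theta;y):=P\big(h(X_t^{(\theta)})=y_t,\ 1\le t\le n\big),\qquad
L_n(\theta):=\ln P_n(\theta;Y_1,\ldots,Y_n).
$$
The supremum of $L_n$ need not be attained. By \emph{ML estimates} we mean any $\Theta$-valued $\tilde\theta_n=(\tilde a_n,\tilde\nu_n)$ with $L_n(\tilde\theta_n)\ge\sup_\Theta L_n-o(n)$ a.s. Such estimates always exist.

\begin{theorem}\label{thmML}
Under Assumption \ref{true}, the following hold almost surely.
\begin{enumerate}
\item[(i)] $\tilde a_n\to a_*$.
\item[(ii)] If $a_*\ne0$, then $\tilde\nu_n\to\nu_*$ weakly.
\item[(iii)] Suppose that all noise laws in $\Theta$ are of the form $\Law(\sigma\xi+\mu)$, $\sigma>0$, $\mu\in\R$, for a fixed $\xi$. If $a_*\ne0$ or $\xi$ satisfies Assumption \ref{dense}, then the corresponding parameters satisfy $(\tilde\sigma_n,\tilde\mu_n)\to(\sigma_*,\mu_*)$.
\end{enumerate}
\end{theorem}

\begin{remark}{\rm
Our three theorems remain true for the rounding function $q(x):=h(x+1/2)$. Indeed, adding $1/2$ to an autoregressive process only shifts its initial values and adds $a(1)/2$ to its noise. Thus \cite[Theorem 3.1]{ras} is the case of (i) and (iii) where $p=1$, $a\ge0$, $\xi$ is Gaussian and $\Theta$ is compact.

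For $a_*\ne0$ the logarithmic moment is necessary for a stationary solution to exist \cite{bl}. For $a_*=0$, Theorem \ref{thmLS} shows that Assumption \ref{dense} cannot be weakened in (iii). We make no claim about rates of convergence.}
\end{remark}

As in \cite{dmov}, we bound the likelihood by a product over blocks and use tests with exponentially small errors. In place of transition densities and compactness, we count the blocks that a given noise sequence can produce. We then sum the maximized likelihood over the data, as is done in universal coding \cite{sht}.

Write $\varepsilon_t:=\varepsilon_t^{(\theta_*)}$ and extend this to an i.i.d.\ sequence indexed by $\Z$. Let $\bar X$ be the $\AR(a_*,\nu_*)$ process given by \eqref{ma}, and let $\bar Y:=h(\bar X)$. Being factors of an i.i.d.\ sequence, both are ergodic under every positive power of the shift. Put
$$
\Theta_*:=\{(a,\nu)\in\mathcal A\times\mathcal P:\ \mbox{some }\AR(a,\nu)\mbox{ process matches }\bar X\}.
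$$
In the next two lemmas, $K\subset\Theta$ is a non-empty set whose closure in $\mathcal A\times\mathcal P$ is disjoint from $\Theta_*$.

Given $\theta=(a,\nu)$, call $z\in\Z^J$ \emph{reachable} from $e\in\R^J$ if there are real numbers $x_{1-p},\ldots,x_J$ with $a(B)x_t=e_t$ and $h(x_t)=z_t$ for $1\le t\le J$. Define
$$
\pi_\theta(z):=\nu^{\otimes J}\{e:\ z\mbox{ is reachable from }e\}.
$$
The set in braces is a linear image of a $\sigma$-compact set, hence Borel.

\begin{lemma}\label{test}
There are $c>0$ and finite sets $A_J\subset\Z^J$ such that $P((\bar Y_1,\ldots,\bar Y_J)\in A_J)\to1$ and, for all large $J$,
\begin{equation}\label{block}
\sup_{\theta\in K}\sum_{z\in A_J}\pi_\theta(z)\le e^{-cJ}.
\end{equation}
\end{lemma}
\begin{proof}
For a sequence $x=(x_1,\ldots,x_J)$ and $d\le J$, let $m_d(x)$ be the empirical law of the windows $(x_{t+1},\ldots,x_{t+d})$, $0\le t\le J-d$. We measure the distance of two laws on $\R^d$ by the uniform distance of their distribution functions. Let $J\ge l$. Call $z\in\Z^J$ \emph{$l$-typical} if $m_d(z)$ is within $1/l$ of $\Law(\bar Y_1,\ldots,\bar Y_d)$ for all $d\le l$. Call $e\in\R^J$ \emph{$(l,\nu)$-typical} if $m_d(e)$ is within $1/l$ of $\nu^{\otimes d}$ for all $d\le l$.

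We claim that there is $l$ such that, for all $J\ge l$ and $(a,\nu)\in K$, no $l$-typical $z$ is reachable from an $(l,\nu)$-typical $e$. Otherwise, for each $l$ there are $J_l\ge l$, $(a^l,\nu^l)\in K$ and a sequence $x^l$ such that, on $\{1,\ldots,J_l\}$, $z^l:=h(x^l)$ is $l$-typical and $e^l:=a^l(B)x^l$ is $(l,\nu^l)$-typical. For each $d$ the laws $m_d(z^l)$ converge. So the empirical laws of the $d$-windows of the sequence of pairs $(z^l_t,x^l_t)_{1\le t\le J_l}$ are tight. Pass to a subsequence along which these converge weakly for every $d$, and $a^l\to a\in\mathcal A$.

Since $J_l\to\infty$, the limits are the finite-dimensional laws of a stationary process $(Y',X')$. It satisfies $\Law(Y')=\Law(\bar Y)$ and $Y_t'\le X_t'\le Y_t'+1$, so $X'$ matches $\bar X$. Put $\varepsilon':=a(B)X'$. Up to a vanishing boundary error, $m_d(e^l)$ is the image of $m_{d+p}(x^l)$ under the linear map given by $a^l(B)$. Hence it converges weakly to $\Law(\varepsilon_1',\ldots,\varepsilon_d')$. By typicality, $(\nu^l)^{\otimes d}$ has the same limit. Taking $d=1$ shows that $\nu^l\to\nu:=\Law(\varepsilon_1')$, and general $d$ then shows that $\varepsilon'$ is i.i.d. So $(a,\nu)$ lies both in $\Theta_*$ and in the closure of $K$. This contradiction proves the claim. Fix such an $l$.

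Next, there is $c>0$ such that, for all large $J$,
\begin{equation}\label{hoef}
\sup_{\nu\in\mathcal P}\nu^{\otimes J}\{e:\ e\mbox{ is not }(l,\nu)\mbox{-typical}\}\le e^{-2cJ}.
\end{equation}
Indeed, write $e_t$ as the $\nu$-quantile of a uniform variable $u_t$. Then $e_t\le x$ if and only if $u_t\le\nu((-\infty,x])$, so it suffices to treat the uniform law. For that law, by monotonicity, it suffices that the distribution functions differ by at most $1/(2l)$ on a fixed finite grid, for each $d\le l$. At each grid point, split the windows into $d$ families of disjoint windows and apply Hoeffding's inequality to each family. This gives \eqref{hoef}.

Let $M:=h(e^{cJ/(2p)})$, and let $A_J$ be the set of $l$-typical $z\in\Z^J$ with $\max_t|z_t|\le M$. By the ergodic theorem, $(\bar Y_1,\ldots,\bar Y_J)$ is $l$-typical with probability tending to $1$. By stability,
$$
\max_{1\le t\le J}|\bar X_t|\le C\Big(\max_{1\le t\le J}|\varepsilon_t|+\max_{1-p\le t\le0}|\bar X_t|\Big)
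$$
with $C$ independent of $J$. The logarithmic moment gives $JP(|\varepsilon_1|>e^{\gamma J})\to0$ for each $\gamma>0$. Hence $P((\bar Y_1,\ldots,\bar Y_J)\in A_J)\to1$.

Finally, fix $a$ and $e$. Each $x_t$ is an affine function of the initial vector $(x_{1-p},\ldots,x_0)\in\R^p$. Choose one initial vector for each reachable $z\in A_J$. For small $\delta>0$, these vectors lie in different open cells of the arrangement of hyperplanes $\{x_t=k-\delta\}$, where $1\le t\le J$, $k\in\Z$, $|k|\le M$, and constant functions $x_t$ are omitted. Now $m$ hyperplanes cut $\R^p$ into at most $\sum_{i\le p}\binom mi\le(m+1)^p$ cells. So at most $(J(2M+1)+1)^p$ elements of $A_J$ are reachable from $e$. For $\theta\in K$, none is reachable if $e$ is $(l,\nu)$-typical. Integrating over $e$ and using \eqref{hoef},
$$
\sum_{z\in A_J}\pi_\theta(z)\le(J(2M+1)+1)^pe^{-2cJ}\le e^{-cJ}
$$
for all large $J$, uniformly in $\theta\in K$.
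\end{proof}

\begin{lemma}\label{gap}
With $c$ as in Lemma \ref{test}, almost surely
$$
\sup_{\theta\in K}L_n(\theta)\le L_n(\theta_*)-cn/4\quad\mbox{for all large }n.
$$
\end{lemma}
\begin{proof}
For $y\in\Z^n$ define the integer residuals
$$
r_t(y):=y_t-h\Big(\sum_{j=1}^pa_{*,j}\,y_{t-j}\Big),\qquad1\le t\le n,
$$
with $y_t:=0$ for $t\le0$. Write $Y^n:=(Y_1,\ldots,Y_n)$. There is a constant $C$ with $|r_t(Y^n)|\le|\varepsilon_t|+C$ for $t>p$. Put $\kappa:=c/20$ and choose $b>0$ with $E(\ln(1+C+|\varepsilon_1|)-b)^+<\kappa/2$. By the strong law of large numbers, a.s.\ for all large $n$,
\begin{equation}\label{resid}
\sum_{t\in T}\ln(1+|r_t(Y^n)|)\le b|T|+\kappa n/2\quad\mbox{for all }T\subset\{1,\ldots,n\}.
\end{equation}
Choose $\eta\in(0,1/2)$ with $b\eta\le\kappa/2$ and $\eta\ln3\le\kappa$. Then fix $J\ge(\ln2)/\kappa$ so large that \eqref{block} holds and $A:=A_J$ satisfies $P((\bar Y_1,\ldots,\bar Y_J)\notin A)<\eta$.

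Cut $y\in\Z^n$ into consecutive blocks $y^1,y^2,\ldots$ of length $J$ and a remainder of length less than $J$. Let $G(y):=\{i:y^i\in A\}$, and let $T(y)$ be the set of times not covered by the blocks in $G(y)$. Define
$$
E_n:=\Big\{y\in\Z^n:\ |T(y)|\le\eta n,\ \sum_{t\in T(y)}\ln(1+|r_t(y)|)\le\kappa n\Big\}.
$$

We first check that a.s.\ $Y^n\in E_n$ for all large $n$. The set of $t\ge1$ with $Y_t\ne\bar Y_t$ a.s.\ has density zero. Indeed, it is empty if $a_*=0$. If $a_*\neq 0$, then $X_t^{(\theta_*)}-\bar X_t\to0$, so by the ergodic theorem its upper density is at most $P(\mathrm{dist}(\bar X_0,\Z)\le\delta)$, for every $\delta>0$. This bound tends to $0$ with $\delta$, by Lemma \ref{basic}. The ergodic theorem for the blocks of $\bar Y$ now gives
$$
|T(Y^n)|/n\to P((\bar Y_1,\ldots,\bar Y_J)\notin A)<\eta\quad\mbox{a.s.},
$$
and \eqref{resid} gives the second condition in $E_n$.

Next we bound the likelihood on $E_n$. If the model $\theta$ produces the observations $y$, then each $y^i$ is reachable from the corresponding block of noise. These noise blocks are independent, so $P_n(\theta;y)\le\prod_{i\in G(y)}\pi_\theta(y^i)$. For $\theta\in K$, \eqref{block} gives a probability $\lambda$ on $A$ with $\pi_\theta\le e^{-cJ}\lambda$ on $A$. Since $J|G(y)|\ge n/2$ on $E_n$,
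\begin{equation}\label{prod}
\sup_{\theta\in K}P_n(\theta;y)\le e^{-cn/2}\max_\lambda\prod_{i\in G(y)}\lambda(y^i),\qquad y\in E_n,
\end{equation}
where $\lambda$ ranges over all probabilities on $A$.

A sequence $y$ can be reconstructed, from left to right, from the set $G=G(y)$, the blocks $(y^i)_{i\in G}$ and the residuals $(r_t(y))_{t\in T(y)}$. We sum \eqref{prod} over these three items. There are at most $2^{n/J}\le e^{\kappa n}$ sets $G$, and $G$ determines $T$. For fixed $G$, the number of residual vectors allowed in $E_n$ is at most
$$
e^{2\kappa n}\Big(\sum_{r\in\Z}(1+|r|)^{-2}\Big)^{|T|}\le e^{2\kappa n}3^{\eta n}\le e^{3\kappa n}.
$$
The maximum in \eqref{prod} is attained at the empirical law of $(y^i)_{i\in G}$. For fixed $G$ there are at most $(n+1)^{|A|}$ such laws, and for each of them the products sum to $1$ over $A^G$. Altogether,
$$
\sum_{y\in E_n}\sup_{\theta\in K}P_n(\theta;y)\le(n+1)^{|A|}e^{4\kappa n-cn/2}=(n+1)^{|A|}e^{-3cn/10}.
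$$

Since $Y^n$ has law $P_n(\theta_*;\cdot)$, it follows that
\begin{align*}
P\Big(Y^n\in E_n,\ \sup_{\theta\in K}L_n(\theta)>L_n(\theta_*)-cn/4\Big)
&\le e^{cn/4}\sum_{y\in E_n}\sup_{\theta\in K}P_n(\theta;y)\\
&\le(n+1)^{|A|}e^{-cn/20}.
\end{align*}
The set $A$ does not depend on $n$, so these bounds are summable. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmML}]
By Lemma \ref{gap}, if the closure of $K\subset\Theta$ is disjoint from $\Theta_*$, then a.s.\ $\tilde\theta_n\notin K$ for all large $n$. We apply this to three kinds of sets, with $\delta>0$ rational.

By Theorem \ref{thmAR}, every $(a,\nu)\in\Theta_*$ has $a=a_*$. Taking $K:=\{\theta\in\Theta:|a-a_*|\ge\delta\}$ proves (i).

If $a_*\ne0$, the same theorem gives $\Theta_*=\{\theta_*\}$. Taking for $K$ the part of $\Theta$ outside the $\delta$-ball around $\theta_*$ proves (ii).

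For (iii), let $K:=\{\theta\in\Theta:|(\sigma,\mu)-(\sigma_*,\mu_*)|\ge\delta\}$. Suppose that a sequence in $K$, with noise laws $\Law(\sigma_l\xi+\mu_l)$, converges to some $(a,\nu)\in\Theta_*$. By Lemma \ref{coef}, $\nu$ is non-degenerate. The convergence of types theorem then gives $(\sigma_l,\mu_l)\to(\sigma,\mu)$ with $\sigma>0$ and $\nu=\Law(\sigma\xi+\mu)$. If $a_*\ne0$, then $\nu=\nu_*$, so $(\sigma,\mu)=(\sigma_*,\mu_*)$. If $a_*=0$, then $a=0$, so $\sigma\xi+\mu$ matches $\sigma_*\xi+\mu_*$, and Lemma \ref{ls} gives the same conclusion. This contradicts the definition of $K$. So the closure of $K$ is disjoint from $\Theta_*$, and (iii) follows.
\end{proof}

\end{document}
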